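\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\dual}[2]{\langle#1,#2\rangle}

\title{Almost every perturbed problem may lack stationary points\\
under a second-order sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a quadratic program with sign constraints in $L^2(0,1)$ whose
solution fulfills the standard second-order sufficient condition, although for
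every linear perturbation outside a Haar null set there is not even a
stationary point. In a separable space $L^2(\mu)$, this can happen if and only
if $\mu$ is not purely atomic.
\end{abstract}

\noindent\textbf{MSC (2020):} 49K40, 90C31, 90C33, 28C20

\section{Introduction}

In finite-dimensional optimization, a minimizer with a unique multiplier
persists under perturbations whenever the second-order sufficient condition
(SSC) holds, and the local theory of SQP methods builds on this fact,
see \cite{Bonnans1994,Robinson1982}.
Wachsmuth \cite{Wachsmuth2022} showed that local minimizers need not persist in
Hilbert spaces. His result concerns one ray of linear perturbations, and each of
these perturbed problems still has a stationary point, namely $(h/2,0)$ in his
notation.
More recent positive results, e.g., \cite{CasasMateos2025}, use additional
assumptions such as strict complementarity and a Hessian which is a compact
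perturbation of a coercive operator.
One might still hope that the SSC alone provides stationary points, or that it
is sufficient for simple constraints, or at least for almost all perturbations.
We rule out all three possibilities by a single example: the objective is
quadratic, the only constraint is $x\ge0$ in $L^2(0,1)$, and the perturbations
admitting a stationary point form a Haar null set.

The closest result on non-existence almost everywhere that we know of is due to
Duda \cite{Duda2004}. Building on \cite{Matousek1999}, he proved that nearest
and farthest points in $\ell^2$ need not exist almost everywhere.
That work deals with global extrema over specially constructed sets,
whereas our feasible set is prescribed and all stationary points have to be
excluded.

\section{Second-order conditions and existence of perturbed solutions}

Let $X$ be a real separable Hilbert space, identified with its dual, let
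$C\subset X$ be closed and convex, and let $f\colon X\to\R$ be of class $C^2$.
For $q\in X$, we study
\begin{equation}\label{eq:P}
 \text{Minimize}\quad f(x)-\dual{q}{x}\quad\text{s.t. }x\in C.
 \tag{P$_q$}
\end{equation}
A point $x\in C$ is \emph{stationary} if $q-f'(x)$ belongs to the normal cone
$\mathcal N_C(x)$. Every local solution is stationary. We put
\[
 \Sigma:=\{q\in X\mid \text{\eqref{eq:P} has a stationary point}\}.
\]
As in \cite{Wachsmuth2022}, the SSC at $\bar x\in C$ requires that, for some
$\beta,\eta>0$,
\begin{equation}\label{eq:SSC}
 -f'(\bar x)\in\mathcal N_C(\bar x),\qquad
 f''(\bar x)h^2\ge\beta\norm h^2\quad\forall h\in\hat C_\eta(\bar x),
\end{equation}
where $\hat C_\eta(\bar x)$ consists of all $h$ in the tangent cone
$\mathcal T_C(\bar x)$ with $f'(\bar x)h\le\eta\norm h$.
By \cite[Theorem~3.63(i), Remark~3.68]{BonnansShapiro2000}, it yields
$\delta,\varepsilon>0$ with
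\begin{equation}\label{eq:growth}
 f(x)\ge f(\bar x)+\frac\delta2\norm{x-\bar x}^2
 \qquad\forall x\in C_\varepsilon:=\{x\in C\mid\norm{x-\bar x}\le\varepsilon\}.
\end{equation}
The next result limits what a counterexample can achieve. Its first part is a
direct application of Stegall's variational principle.

\begin{proposition}\label{prop:existence}
Assume \eqref{eq:SSC}, and let $\varepsilon$ in \eqref{eq:growth} be
sufficiently small. Then \eqref{eq:P} has a local solution $z$ with
$\norm{z-\bar x}\le2\delta^{-1}\norm q$
\begin{itemize}
 \item[(a)] for all $q$ in a residual subset of the ball
 $\{\norm q<\delta\varepsilon/2\}$;
 \item[(b)] for all $q$ in this ball, if $X=L^2(\mu)$ with a $\sigma$-finite,
 purely atomic measure $\mu$ and $C=\{x\in X\mid x\ge0\}$.
\end{itemize}
\end{proposition}

\begin{proof}
We localize as in \cite[Proposition~2.2]{Wachsmuth2022}. If $z$ minimizes
$f-\dual q\cdot$ over $C_\varepsilon$, then \eqref{eq:growth} gives
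$\frac\delta2\norm{z-\bar x}^2\le\dual q{z-\bar x}$. Hence,
$\norm{z-\bar x}\le2\delta^{-1}\norm q<\varepsilon$, and $z$ solves
\eqref{eq:P} locally. It is therefore enough to find a minimizer over
$C_\varepsilon$.

(a) The set $C_\varepsilon$ is bounded, closed and convex, and $f$ is continuous
and bounded from below on it. In this situation, Stegall's principle
\cite{Stegall1978} states that, for a dense set of $q$, all minimizing sequences
of $f-\dual q\cdot$ in $C_\varepsilon$ converge. The set of these $q$ is a
$G_\delta$: it is the intersection over $n$ of the open sets of those $q$ for
which some nonempty strict sublevel set has diameter less than $1/n$.

(b) We may assume $\norm{f''(x)-f''(\bar x)}\le\beta/2$ on $C_\varepsilon$, and
we show that $f$ is sequentially weakly lower semicontinuous there.
Let $x_n\rightharpoonup x$ in $C_\varepsilon$ and $h_n:=x_n-x$.
Passing to subsequences, it suffices to treat the case $\norm{h_n}\to a>0$.
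Since $\mu$ is purely atomic, $h_n\to0$ a.e. As $0\le h_n^-\le x$, dominated
convergence gives $\norm{h_n^-}\to0$. Thus, $h_n^+\rightharpoonup0$ and
$\norm{h_n^+}\to a$. Because of $h_n^+\in C\subset\mathcal T_C(\bar x)$, we get
$h_n^+\in\hat C_\eta(\bar x)$ for large $n$, and so
$\liminf_n f''(\bar x)h_n^2\ge\beta a^2$. The Taylor estimate
\[
 f(x_n)\ge f(x)+f'(x)h_n+\frac12f''(\bar x)h_n^2-\frac\beta4\norm{h_n}^2
\]
now yields $\liminf_n f(x_n)\ge f(x)$. Weak compactness of $C_\varepsilon$
finishes the proof.
\end{proof}

Following \cite{Christensen1972}, a universally measurable set $N\subset X$ is
called \emph{Haar null} if there is a Borel probability measure $\Pi$ on $X$
with $\Pi(N-q)=0$ for all $q\in X$. In finite dimensions, this just means that
$N$ has Lebesgue measure zero. The complement of a Haar null set is dense.

\section{Counterexample}

Our main result reads as follows. It applies, in particular, to $X=L^2(0,1)$.

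\begin{theorem}\label{thm:main}
Let $\mu$ be $\sigma$-finite and not purely atomic, let $X=L^2(\mu)$ be
separable and $C=\{x\in X\mid x\ge0\}$. For every $\alpha\in(0,1/4]$ there is a
self-adjoint operator $A$ on $X$ with $-\alpha I\le A\le14I$ such that
$f(x):=\frac12\dual{Ax}x$ has the following properties.
\begin{itemize}
 \item[(a)] We have $\dual{Ax}x\ge\frac13\norm x^2$ for all $x\in C$. Hence,
 $\bar x=0$ is the global minimizer of $f$ on $C$ and satisfies
 \eqref{eq:SSC} with $\beta=1/3$ and any $\eta>0$.
 \item[(b)] The set $\Sigma$ of all $q\in X$ for which \eqref{eq:P} has a
 stationary point is Haar null.
\end{itemize}
\end{theorem}

For problems of this form, stationarity is the linear complementarity problem
\begin{equation}\label{eq:LCP}
 x\ge0,\qquad Ax-q\ge0,\qquad\dual{Ax-q}x=0.
\end{equation}
Thus, $\Sigma=\{Az^+-z^-\mid z\in X\}$ is invariant under multiplication by
positive numbers. It is also an analytic set, hence universally measurable.
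Moreover, (a) implies $\norm x\le3\norm q$ for all solutions of
\eqref{eq:LCP}.

We first construct a building block. The operator $A$ will be a direct sum of
copies of it. Let $D:=[0,1]^5$ and define $m_0(\xi):=1$ and
$m_i(\xi):=\sqrt{\xi_i}$ for $\xi\in D$, $i=1,\dots,5$.
We equip $\Omega:=\R^\N\times\R^9$, with points $(\omega,\omega')$, with the
standard Gaussian product measure and write $\EE$ for the integral.
With an orthonormal basis $(\psi_k)$ of $L^2(D)$, the formula
\[
 Gz:=\sum_{k\in\N}\dual z{\psi_k}\,\omega_k
\]
defines an isometry $G\colon L^2(D)\to L^2(\Omega)$, and $Gz$ is a centered
Gaussian variable with variance $\norm z^2$.
On $X_0:=L^2(D)\times L^2(\Omega)^6$, with elements $x=(y,u_0,\dots,u_5)$, we
define the self-adjoint operator $A_0$ by
\[
 \dual{A_0x}x:=\int_D(\gamma+\abs\xi^2)\,y^2\dd\xi
 +\sum_{i=0}^5\Bigl(\norm{u_i}^2-2\dual{u_i}{G(m_iy)}\Bigr),
 \qquad\gamma:=\frac94-\alpha\ge2.
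\]
Let $\Sigma_0$ be the set of $q\in X_0$ for which \eqref{eq:LCP} with $A=A_0$ is
solvable.

Let us verify the asserted inequalities for $A_0$. From
$2\abs{\dual u{Gz}}\le\norm u^2+\norm z^2$ and
\[
 \gamma+\abs\xi^2-\sum_{i=0}^5m_i^2\ge\gamma-1-\frac54=-\alpha,
 \qquad
 \gamma+\abs\xi^2+\sum_{i=0}^5m_i^2\le14,
\]
we obtain $-\alpha I\le A_0\le14I$. The law of $Gz$ is symmetric, so
$\norm{(Gz)^+}^2=\norm z^2/2$. For $u\ge0$, this gives
$2\dual u{Gz}\le\sqrt2\,\norm u\norm z\le\frac23\norm u^2+\frac34\norm z^2$.
Consequently, all $x\ge0$ satisfy
\begin{equation}\label{eq:coercive}
 \dual{A_0x}x
 \ge\Bigl(\gamma-\frac34-5\cdot\frac9{64}\Bigr)\norm y^2
 +\frac13\sum_{i=0}^5\norm{u_i}^2\ge\frac13\norm x^2.
\end{equation}

We turn to the perturbations. Let $\Phi$ be the standard normal distribution
function and $\Lambda(h,v):=\Phi(h/\sqrt{1+v})$. Since $\gamma<9/4$, we can fix
$\tau>0$ with
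\begin{equation}\label{eq:tau}
 \Phi(\tau)+\frac54\Phi(\tau)^2>\gamma.
\end{equation}
The set $T:=\{\tau\}\times[\tau,\tau+1]^5$ and the unit sphere
$\Sph\subset\R^9$ carry their uniform probability measures.
For $t=(t_0,\dots,t_5)\in T$ and $\zeta\in\Sph$, we set
\[
 \nu_\zeta(\omega,\omega'):=\zeta\cdot\omega',\qquad
 Z(t,\zeta):=(\varepsilon,\;t_0+\nu_\zeta,\;\dots,\;t_5+\nu_\zeta)\in X_0.
\]
From now on, $\varepsilon\in(0,1/2]$ denotes a constant which will be fixed in
Lemma~\ref{lem:block}. The symbol $\lesssim$ hides factors depending only on
$\gamma$ and $\tau$, and \emph{not} on $\varepsilon$.
By \eqref{eq:coercive}, there is $V\ge\tau+1$, depending only on $\tau$, such
that $\norm y^2\le V$ holds for all stationary points belonging to
$q=Z(t,\zeta)+p$ with $\norm p\le1$.

The idea is easily seen for $p=0$. Eliminating the $u_i$ from \eqref{eq:LCP}
leads to an equation $(\abs{\xi-s}^2-\kappa)\,y=\varepsilon$, in which $s\in D$
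and $\kappa\in\R$ depend on $y$. The constraint $y\ge0$ forces $\kappa\le0$.
Since $\abs{\cdot}^{-4}$ is locally integrable in $\R^5$, the function $y$ is
then small, and \eqref{eq:tau} gives $\kappa>0$. We will show that a small
$p\ne0$ can remove this contradiction only for few $(t,\zeta)$.

The first lemma provides pointwise majorants for the effect of $p$ on the
elimination. It uses the smoothing effect of a random function, here
$\nu_\zeta$, as measured by characteristic functions. This idea is borrowed from
the theory of regularization by noise, see \cite{GaleatiGubinelli2020}.
We work on the convex set
\[
 M:=\{(h,v,z)\in[0,V]^2\times L^2(D)\mid\norm z^2\le v\}.
\]

\begin{lemma}\label{lem:elimination}
For every $p\in L^2(\Omega)$ there is a Borel function
$\eta_p\colon\Sph\to[0,\infty]$ with $\int_\Sph\eta_p\dd\zeta\lesssim\norm p$
and the following property. Whenever $\eta:=\eta_p(\zeta)$ is finite, there are
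maps $\ell\colon M\to\R$, $r\colon M\to L^2(D)$ and nonnegative functions
$w\in L^2(D)$, $W\in L^2(D^2)$ with $\norm w,\norm W\le\eta$, such that
\begin{equation}\label{eq:elimination}
 G^*(h+\nu_\zeta+p+Gz)^+=\bigl(\Lambda(h,v)+\ell(h,v,z)\bigr)z+r(h,v,z)
\end{equation}
for all $(h,v,z)\in M$ with $v=\norm z^2$. The values $\ell,r$ and $\ell',r'$ at
any two points $(h,v,z)$ and $(h',v',z')$ of $M$ satisfy, for a.e.\ $\xi\in D$,
\begin{subequations}\label{eq:majorants}
\begin{align}
 \abs\ell&\le\eta,\qquad\abs{r(\xi)}\le w(\xi),\label{eq:maj1}\\
 \abs{\ell-\ell'}&\le\eta\,\bigl(\abs{h-h'}+\abs{v-v'}\bigr)
   +\dual w{\abs{z-z'}},\label{eq:maj2}\\
 \abs{r(\xi)-r'(\xi)}&\le w(\xi)\bigl(\abs{h-h'}+\abs{v-v'}\bigr)
   +\dual{W(\xi,\cdot)}{\abs{z-z'}}.\label{eq:maj3}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
\emph{Step 1: Averaging over $\zeta$.}
Let $\EE'$ denote integration over $\omega'$ only. For $\theta>0$, we define
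\[
 K_{\theta,\zeta}(\omega):=\EE'\bigl[(e^{\ii\theta p}-1)\,e^{\ii\theta\nu_\zeta}\bigr],
 \qquad
 J(\zeta):=\int_0^\infty\frac{(1+\theta)^2}\theta\norm{K_{\theta,\zeta}}\dd\theta.
\]
Consider the operator $(S_\theta\varphi)(\zeta):=\EE'[\varphi\,e^{\ii\theta\nu_\zeta}]$
from the complex Gaussian space $L^2(\R^9)$ to $L^2(\Sph)$.
The kernel of $S_\theta S_\theta^*$ is $e^{-\theta^2\abs{\zeta-\zeta'}^2/2}$.
As $\Sph$ has dimension $8$, Schur's test gives
\[
 \norm{S_\theta}^2\le\sup_{\zeta\in\Sph}\int_\Sph
 e^{-\theta^2\abs{\zeta-\zeta'}^2/2}\dd\zeta'\lesssim(1+\theta)^{-8}.
\]
We apply this for each fixed $\omega$ and use
$\abs{e^{\ii\theta p}-1}\le\theta\abs p$. This yields
$\int_\Sph\norm{K_{\theta,\zeta}}^2\dd\zeta\lesssim\theta^2(1+\theta)^{-8}\norm p^2$
and, therefore,
\[
 \int_\Sph J\dd\zeta\lesssim\norm p\int_0^\infty(1+\theta)^{-2}\dd\theta=\norm p.
\]
We will take $\eta_p$ to be a constant multiple of $\norm p+J$.
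In what follows, $\zeta$ with $J(\zeta)<\infty$ is fixed and dropped from the
notation.

\emph{Step 2: Chaos expansion.}
We use the Wiener chaos expansion with respect to $G$, see
\cite[Section~1.1]{Nualart2006}. It provides symmetric complex kernels
$k_n\in L^2(D^n)$, depending linearly on $K_\theta$, with
\begin{equation}\label{eq:chaos}
 \norm{K_\theta}^2=\sum_{n\ge0}n!\,\norm{k_n}^2,\qquad
 \EE\bigl[K_\theta e^{\ii\theta Gz}\bigr]
 =e^{-\theta^2\norm z^2/2}\sum_{n\ge0}(\ii\theta)^nk_n[z^n].
\end{equation}
Here, $k[z^m]$ is obtained by integrating each of the last $m$ variables of $k$
against $z$, and functions on $D^0$ are scalars.
For $j\in\{0,1,2\}$, we define elements of $L^2(D^j)$ by
\begin{align*}
 H_j(\theta;h,v,z)&:=e^{\ii\theta h-\theta^2v/2}
 \sum_{n\ge j}\frac{n!}{(n-j)!}(\ii\theta)^{n-j}k_n[z^{n-j}],\\
 b_j(\theta)(\boldsymbol\xi)&:=
 \Bigl(\sum_{n\ge j}n!\,\norm{k_n(\boldsymbol\xi,\cdot)}^2\Bigr)^{1/2},
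 \qquad\boldsymbol\xi\in D^j.
\end{align*}
Note that $b_j(\theta)$ is continuous in $\theta$ and
$\norm{b_j(\theta)}\le\norm{K_\theta}$.
On $M$, the Cauchy--Schwarz inequality and $\norm z^2\le v$ give the pointwise
bound
\[
 \abs{H_j}^2\le b_j^2\;e^{-\sigma}\sum_{m\ge0}\frac{(m+j)!}{(m!)^2}\sigma^m,
 \qquad\sigma:=\theta^2v.
\]
For $j=0,1,2$, the factor after $b_j^2$ equals $1$, $1+\sigma$ and
$2+4\sigma+\sigma^2$, respectively. Hence, $\abs{H_j}\lesssim(1+\theta)^jb_j$.
Since $\norm{k_n}\le\norm{K_\theta}/\sqrt{n!}$, the series can be differentiated
termwise, and for $j\in\{0,1\}$ we find
\[
 \partial_hH_j=\ii\theta H_j,\qquad
 \partial_vH_j=-\tfrac12\theta^2H_j,\qquad
 (\partial_zH_j)\varphi=\ii\theta H_{j+1}[\varphi].
\]
Integration along the segment between two points of $M$ shows, for
$j\in\{0,1\}$,
\begin{equation}\label{eq:Hdiff}
 \abs{H_j-H_j'}\lesssim\theta(1+\theta)^{j+1}
 \Bigl(b_j\,\bigl(\abs{h-h'}+\abs{v-v'}\bigr)+b_{j+1}\bigl[\abs{z-z'}\bigr]\Bigr).
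\end{equation}

\emph{Step 3: Definition of $\ell$ and $r$.}
Let $B_j:=\int_0^\infty\theta^{-1}(1+\theta)^2b_j(\theta)\dd\theta$ and
$r_*:=G^*((\nu+p)^+-\nu^+)$. Then $\norm{B_j}\le J$ and $\norm{r_*}\le\norm p$.
We set
\begin{align*}
 \ell(h,v,z)&:=\frac1\pi\int_0^\infty\operatorname{Im}H_0(\theta;h,v,z)\,
 \frac{\mathrm d\theta}\theta,\\
 r(h,v,z)&:=r_*-\frac1\pi\int_0^\infty
 \operatorname{Re}\bigl(H_1(\theta;h,v,z)-H_1(\theta;0,0,0)\bigr)\,
 \frac{\mathrm d\theta}{\theta^2}.
\end{align*}
By $\abs{H_0}\le b_0$ and \eqref{eq:Hdiff}, these integrals converge absolutely.
The same estimates give \eqref{eq:majorants} and $\norm w,\norm W\le\eta$, if
$w(\xi)$, $W$ and $\eta$ are suitable constant multiples of
\[
 \abs{r_*(\xi)}+B_1(\xi)+\norm{B_2(\xi,\cdot)},\qquad B_2
 \qquad\text{and}\qquad\norm p+J.
\]

\emph{Step 4: Proof of \eqref{eq:elimination}.}
Let $v=\norm z^2$, $Y:=h+\nu+Gz$ and $\varphi\in L^2(D)$.
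The variable $Y$ is Gaussian with mean $h$ and variance $1+v$.
Gaussian integration by parts gives
$\EE[Y^+G\varphi]=\PP(Y>0)\dual z\varphi$, i.e.,
\begin{equation}\label{eq:stein}
 G^*Y^+=\Lambda(h,v)\,z.
\end{equation}
Differentiating the second identity of \eqref{eq:chaos} in the direction
$\varphi$, we get
\[
 \EE\bigl[(e^{\ii\theta(Y+p)}-e^{\ii\theta Y})G\varphi\bigr]
 =\EE\bigl[K_\theta e^{\ii\theta(h+Gz)}G\varphi\bigr]
 =\ii\theta H_0\dual z\varphi+H_1[\varphi].
\]
We combine this with the formula
$a^+=\frac a2+\frac1\pi\int_0^\infty(1-\cos\theta a)\theta^{-2}\dd\theta$,
$a\in\R$. Fubini's theorem applies, because the integrand in this formula is
nonnegative and $Y,p,G\varphi\in L^2(\Omega)$. Thus,
\[
 \dual{G^*((Y+p)^+-Y^+)}\varphi
 =\frac12\dual{G^*p}\varphi-\frac1\pi\int_0^\infty
 \operatorname{Re}\bigl(\ii\theta H_0\dual z\varphi+H_1[\varphi]\bigr)\,
 \frac{\mathrm d\theta}{\theta^2}.
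\]
Subtracting the same identity at $(h,v,z)=(0,0,0)$ leads to
$G^*((Y+p)^+-Y^+)=\ell z+r$. Together with \eqref{eq:stein}, this is
\eqref{eq:elimination}.
\end{proof}

The second lemma is the core of the construction. As in the Simon--Wolff
criterion of spectral theory \cite{SimonWolff1986}, the decisive quantity is a
singular integral which is finite for almost every position of the singularity.

\begin{lemma}\label{lem:block}
There are $\varepsilon\in(0,1/2]$ and $L\ge1$ such that, for $(t,\zeta)$
uniformly distributed in $T\times\Sph$,
\[
 \PP\bigl(Z(t,\zeta)+p\in\Sigma_0\bigr)\le L\norm p\qquad\forall p\in X_0.
\]
\end{lemma}

\begin{proof}
We may assume that $p=(p_y,p_0,\dots,p_5)$ satisfies $\norm p\le1$. Put
$\eta(\zeta):=\norm{p_y}+\sum_{i=0}^5\eta_{p_i}(\zeta)$ and
$T_\zeta:=\{t\in T\mid Z(t,\zeta)+p\in\Sigma_0\}$.
We claim that, for small enough $\varepsilon$,
\begin{equation}\label{eq:claim}
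 \eta(\zeta)\le\varepsilon\quad\Longrightarrow\quad
 \abs{T_\zeta}\lesssim\eta(\zeta)^2/\varepsilon^2,
\end{equation}
where $\abs\cdot$ is the five-dimensional Lebesgue measure.
Since $\abs T=1$, this implies $\abs{T_\zeta}\lesssim\eta(\zeta)/\varepsilon$
for all $\zeta$, and the lemma follows by integration over $\Sph$.

Fix $\zeta$ with $\eta:=\eta(\zeta)\le\varepsilon$.
Let $\ell_i,r_i,w_i,W_i$ be given by Lemma~\ref{lem:elimination} for $p_i$, and
set $w:=\abs{p_y}+\sum_iw_i$ and $W:=\sum_iW_i$. These functions do not depend
on $t$, and $\norm w,\norm W\le\eta$.

\emph{Step 1: The reduced system.}
Let $(y,u_0,\dots,u_5)$ be stationary for $Z(t,\zeta)+p$. We call $(t,y)$ a
\emph{stationary pair} and put $v_i:=\norm{m_iy}^2\le V$.
The $u_i$-component of \eqref{eq:LCP} states that
$u_i=(t_i+\nu_\zeta+p_i+G(m_iy))^+$, and the $y$-component of $A_0x-q$ is
$(\gamma+\abs\xi^2)y-\sum_im_iG^*u_i-\varepsilon-p_y$.
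Hence, \eqref{eq:elimination} yields
\begin{equation}\label{eq:reduced}
 y\ge0,\qquad ay-g\ge0,\qquad y\,(ay-g)=0\qquad\text{a.e.\ in }D,
\end{equation}
where
\begin{gather*}
 \lambda_i:=\Lambda(t_i,v_i)+\ell_i(t_i,v_i,m_iy),\qquad
 g:=\varepsilon+p_y+\sum_{i=0}^5m_i\,r_i(t_i,v_i,m_iy),\\
 a(\xi):=\gamma+\abs\xi^2-\sum_{i=0}^5\lambda_im_i(\xi)^2=\abs{\xi-s}^2-\kappa,\\
 s:=\tfrac12(\lambda_1,\dots,\lambda_5),\qquad
 \kappa:=\lambda_0+\abs s^2-\gamma.
\end{gather*}
By \eqref{eq:maj1}, we have $\abs{g-\varepsilon}\le w$ and
$\lambda_i\in[\frac12-\varepsilon,1+\varepsilon]$. In particular, $s\in D$.

\emph{Step 2: A large subset of $D$.}
For $c\in D$, let
\[
 U(c):=\int_D\frac{w(\xi)^2}{\abs{\xi-c}^4}\dd\xi
 +\int_D\int_D\frac{W(\xi,\xi')^2}{\abs{\xi-c}^2\abs{\xi'-c}^2}\dd\xi\dd\xi'.
\]
This function is lower semicontinuous by Fatou's lemma. In dimension five, we
have
\begin{equation}\label{eq:five}
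 \sup_{c\in D}\int_D\abs{\xi-c}^{-4}\dd\xi<\infty,
\end{equation}
so Tonelli's theorem and the Cauchy--Schwarz inequality give
$\int_DU\dd c\lesssim\eta^2$.
Let $O$ be the largest relatively open subset of $D$ on which
$w\ge\varepsilon$ holds a.e. The set
$F:=\{U\le\varepsilon^2\}\setminus O$ is compact and independent of $t$, and
Chebyshev's inequality shows
\begin{equation}\label{eq:F}
 \abs{D\setminus F}\lesssim\eta^2/\varepsilon^2.
\end{equation}
If $F$ is empty, \eqref{eq:claim} follows at once. Otherwise, we associate the
number $\delta:=\operatorname{dist}(s,F)\le\sqrt5$ with each stationary pair.

\emph{Step 3: Every stationary pair satisfies $-\delta^2<\kappa\le\delta^2$.}
If $\kappa>0$, then $a<0$ on the set
$\{\xi\in D\mid\abs{\xi-s}^2<\kappa\}$. By \eqref{eq:reduced}, we have $g\le0$
and thus $w\ge\varepsilon$ a.e.\ on this set. It is therefore contained in $O$,
and this proves $\kappa\le\delta^2$.

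Now suppose that $\kappa\le-\delta^2$, and choose $c\in F$ with
$\abs{c-s}=\delta$. Then
$a(\xi)\ge\abs{\xi-s}^2+\delta^2\ge\frac12\abs{\xi-c}^2$, and
\eqref{eq:reduced} implies
\[
 0\le y(\xi)\le\frac{2(\varepsilon+w(\xi))}{\abs{\xi-c}^2}.
\]
Owing to \eqref{eq:five} and $U(c)\le\varepsilon^2$, we get
$\norm y\lesssim\varepsilon$. Further,
$\lambda_i\ge\Lambda(\tau,\norm y^2)-\varepsilon$ for all $i$, and this lower
bound tends to $\Phi(\tau)$ uniformly as $\varepsilon\to0$.
For small $\varepsilon$, \eqref{eq:tau} gives
$\kappa=\lambda_0+\frac14\sum_{i=1}^5\lambda_i^2-\gamma>0$, a contradiction.
Hence, $-\delta^2<\kappa\le\delta^2$ and, in particular, $\delta>0$.

\emph{Step 4: Comparison of two stationary pairs.}
Let $(t,y)$ and $(t',y')$ be stationary pairs, with primes marking the
quantities of the second one. We show that
\begin{equation}\label{eq:comparison}
 \abs{s-s'}\le5\delta\quad\Longrightarrow\quad\abs{t-t'}\lesssim\delta.
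\end{equation}
Choose $c\in F$ with $\abs{c-s}=\delta$ and define
\[
 \rho(\xi):=\abs{\xi-c},\quad e:=y-y',\quad E:=\norm{\rho e},\quad
 \Delta:=\sum_{i=0}^5\bigl(\abs{t_i-t_i'}+\abs{v_i-v_i'}\bigr).
\]
We have $\delta'\le\abs{s'-c}\le6\delta$, so Step~3 gives
$\abs\kappa+\abs{\kappa'}\lesssim\delta^2$. It follows that
\begin{equation}\label{eq:close}
 \abs{a-\rho^2}+\abs{a'-\rho^2}\lesssim\delta\rho+\delta^2,\qquad
 \abs{\lambda_i-\lambda_i'}\lesssim\delta\quad(i=0,\dots,5).
\end{equation}
From $U(c)\le\varepsilon^2$, $\rho\le\sqrt5$ and the Cauchy--Schwarz inequality,
we obtain
\begin{equation}\label{eq:weighted}
 \dual w{\abs e}\le\sqrt5\,\varepsilon E,\qquad
 \int_D\int_DW(\xi,\xi')\abs{e(\xi)}\abs{e(\xi')}\dd\xi\dd\xi'\le\varepsilon E^2.
\end{equation}
The two systems \eqref{eq:reduced} imply $\dual{ay-a'y'}e\le\dual{g-g'}e$, that
is,
\[
 E^2\le\dual{g-g'}e+\dual{(\rho^2-a)y-(\rho^2-a')y'}e.
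\]
By \eqref{eq:maj3}, \eqref{eq:weighted} and $0\le m_i\le1$, the first term on
the right is at most $\sqrt5\,\varepsilon\Delta E+\varepsilon E^2$.
By \eqref{eq:close} and $\norm y^2,\norm{y'}^2\le V$, the second one is
$\lesssim\delta E+\delta^2$. Since $\varepsilon\le1/2$, we conclude that
\[
 E\lesssim R:=\delta+\varepsilon\Delta.
\]
Now \eqref{eq:maj2}, \eqref{eq:close} and \eqref{eq:weighted} yield
$\abs{\Lambda(t_i,v_i)-\Lambda(t_i',v_i')}\lesssim R$. As $\Phi'$ is bounded
away from zero on $[0,\tau+1]$, this means
\begin{equation}\label{eq:quotients}
 \biggl|\frac{t_i}{\sqrt{1+v_i}}-\frac{t_i'}{\sqrt{1+v_i'}}\biggr|\lesssim R
 \qquad(i=0,\dots,5).
\end{equation}
For $i=0$, we have $t_0=t_0'=\tau>0$ and infer $\abs{v_0-v_0'}\lesssim R$.
For $i\ge1$, the identity
\[
 v_i-v_i'=c_i(v_0-v_0')+\int_D(\xi_i-c_i)\,e\,(y+y')\dd\xi
\]
gives $\abs{v_i-v_i'}\lesssim R+E\lesssim R$, and then \eqref{eq:quotients}
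gives $\abs{t_i-t_i'}\lesssim R$. Altogether,
$\Delta\lesssim\delta+\varepsilon\Delta$. For small $\varepsilon$, the last term
can be absorbed, and \eqref{eq:comparison} follows. Both smallness requirements
on $\varepsilon$ depend only on $\gamma$ and $\tau$.

\emph{Step 5: Covering.}
With each stationary pair we associate the open ball
$B(s,\delta)\subset\R^5$. It is nonempty and disjoint from $F$.
By Vitali's covering lemma, there are at most countably many stationary pairs
$(t^j,y^j)$ such that the balls $B(s^j,\delta_j)$ are pairwise disjoint and the
balls $B(s^j,5\delta_j)$ cover the points $s$ of all stationary pairs.
By \eqref{eq:comparison}, every $t\in T_\zeta$ satisfies
$\abs{t-t^j}\lesssim\delta_j$ for some $j$.
Using $s^j\in D$ and $\delta_j\le\sqrt5$, we arrive at
\[
 \abs{T_\zeta}\lesssim\sum_j\delta_j^5
 \lesssim\sum_j\abs{B(s^j,\delta_j)\cap D}\le\abs{D\setminus F}.
\]
In view of \eqref{eq:F}, this proves \eqref{eq:claim}.
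\end{proof}

Lemma~\ref{lem:block} is useful only for small $p$. To handle arbitrary
perturbations, we place $Z$ in a randomly chosen one of many blocks, since a
fixed vector is small in most of them. Measures spread over more and more
coordinates are a familiar tool for Haar null sets, cf.\
\cite{Matouskova1997}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first consider the space $X=\ell^2(\N;X_0)$ with the operator $A$ acting as
$A_0$ in each component. The bounds on $A$ and property (a) are inherited from
$A_0$. System \eqref{eq:LCP} decouples, so $q=(q_k)\in\Sigma$ implies
$q_k\in\Sigma_0$ for all $k$.

We partition $\N$ into sets $I_n$ with $4^n$ elements, $n\ge1$.
Let $k_n$ be uniformly distributed in $I_n$ and let $(t,\zeta)$ be uniformly
distributed in $T\times\Sph$, all independently. Denoting by $\iota_k$ the
embedding of $X_0$ as the $k$th component, we define $\Pi$ to be the law of
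\[
 Q:=\sum_{n\ge1}2^{-n}\iota_{k_n}Z(t,\zeta)\in X.
\]
Let $q\in X$ be arbitrary. If $q+Q\in\Sigma$, then the scaling invariance of
$\Sigma_0$ gives $2^nq_{k_n}+Z(t,\zeta)\in\Sigma_0$ for every $n$.
Conditioning on $k_n$ and applying Lemma~\ref{lem:block}, we find
\[
 \Pi(\Sigma-q)\le4^{-n}\sum_{k\in I_n}L\,2^n\norm{q_k}
 \le L\Bigl(\sum_{k\in I_n}\norm{q_k}^2\Bigr)^{1/2}.
\]
The right-hand side tends to zero as $n\to\infty$. Hence, $\Sigma$ is Haar null.

It remains to transfer the example. If a nonzero, $\sigma$-finite, nonatomic
measure has a separable $L^2$ space, then this space is isometrically order
isomorphic to $L^2(0,1)$. This follows from a change of density and the
isomorphism theorem for measure algebras \cite[\S41]{Halmos1950}.
It applies both to $\ell^2(\N;X_0)$ and to the nonatomic part of $\mu$.
Therefore, $L^2(\mu)$ is isometrically order isomorphic to
$\ell^2(\N;X_0)\times L^2(\mu_{\mathrm a})$, where $\mu_{\mathrm a}$ is the
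atomic part of $\mu$. On the second factor, we let $A$ be the identity and set
the component of $Q$ to zero. This preserves all assertions.
\end{proof}

Theorem~\ref{thm:main} is sharp in several respects.
By Proposition~\ref{prop:existence}(b), the measure $\mu$ must not be purely
atomic. The value $\alpha=0$ is impossible, since a continuous convex function
which is coercive on $C$ attains its minimum.
Further, $\Sigma$ cannot be meager: by Proposition~\ref{prop:existence}(a) and
scaling, it is residual in $X$.
Finally, it cannot be null for all nondegenerate Gaussian measures on
$L^2(0,1)$. Indeed, $\Sigma\supset-C$, and for a uniformly bounded orthonormal
basis $(\phi_k)$ the Gaussian vector $-1+\sum_k2^{-k}\omega_k\phi_k$ lies in
$-C$ with positive probability.

The theorem also shows that the SSC does not make the SQP method well defined.
Take $f$ from Theorem~\ref{thm:main}, any $q\notin\Sigma$, and
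$\chi(s):=e^{-1/s^2}\sin^2(1/s)$ with $\chi(0):=0$. The $C^\infty$ problem
\[
 \text{Minimize}\quad f(x)+\frac12s^2-\chi(s)\dual qx
 \quad\text{s.t. }(x,s)\in C\times\R
\]
satisfies \eqref{eq:SSC} at $(0,0)$. There are $s_n\to0$ with $\chi(s_n)>0$ and
$\chi'(s_n)=0$. Up to a constant, the SQP subproblem at the feasible point
$(0,s_n)$ has the objective $f(x)-\chi(s_n)\dual qx+\frac12s^2$.
Since $\chi(s_n)q\notin\Sigma$, it has no stationary point.

In conclusion, sign constraints in a separable space $L^2(\mu)$ with
$\sigma$-finite $\mu$ obey a dichotomy. If $\mu$ is purely atomic, the SSC
guarantees local solutions for all small linear perturbations. In every other
case, there is a quadratic objective satisfying the SSC for which almost no
linear perturbation admits a stationary point.

\end{document}
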